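# The ranking of false states in social learning

Claude

*Autonomous unpublished manuscript*

**Summary.** In the model of Goeree, Palfrey and Rogers (2006), private taste shocks allow a society to learn the true state. We ask what it comes to believe about the false ones. With finitely many states, $S$ bounded signals, admissible payoffs and smooth i.i.d. tastes, their total probability at date $t$ is $t^{-1/2+o(1)}$. For almost every signal matrix, at most $S(S-1)/2$ false states are near this level at any late date, and this bound is sharp. Generically, the most likely false state changes infinitely often unless an explicit condition on the signals holds. With two signals or three states we find the decay exponent of every false state. With three signals and four states, the same false state can finish first or last, depending on history. Finally, giving each state a suitable near twin changes the expected time needed to settle on the truth, up to twins, from infinite to finite.

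**Keywords and Phrases:** Social learning, Speed of learning, Competing hypotheses.

**JEL Classification Numbers:** C72, D83.

## 1 Introduction

We study what a society believes about the states it has almost rejected. The setting is that of Goeree, Palfrey and Rogers (2006; henceforth GPR), where agents choose in sequence and payoffs add a private taste shock to a common value. GPR prove that, under a rank condition on payoffs, the public belief converges to the truth for any finite number of states. They also simulate a path that rests on one false state, jumps to a second, and only then finds the true one. How is the vanishing doubt divided among the false states, and does one of them become the permanent runner-up? This division is society's forecast of what will replace the consensus if the consensus is wrong.

If signals were public, the answer would be immediate. Each false state would die exponentially, at a rate given by its Kullback–Leibler divergence from the truth, and the closest would finish second (cf. Berk, 1966). The rate for one state would not depend on which others were entertained.

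When only actions are public, the false states compete. An agent's choice responds to her signal only because she still has doubts, and it reveals the feature of her signal that bears on those doubts. The leading false state therefore determines what evidence is produced against all the others. We work out the consequences when all signal probabilities are positive, payoffs satisfy GPR's rank condition, and tastes are smooth and identically distributed.

First, total doubt is $t^{-1/2+o(1)}$, and the decay exponents of the individual false states are asymptotically the values of one quadratic form. We compute the exponents when there are two signals, when there are three states, or when payoff effects are orthogonal. For almost every matrix of $S$ signals, at most $S(S-1)/2$ false states can share the slowest rate, however many there are. This bound is attained.

Second, for generic signals, a false state can become the permanent runner-up from some prior if and only if it satisfies an inequality that involves neither payoffs nor tastes. If no state satisfies it, the runner-up changes forever, as it does in GPR's simulated three-state economy. If one does, it need not win. In an open set of economies with four states and three signals, it finishes first among the false states with positive probability, and last with positive probability.

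Third, more uncertainty can shorten wrong consensuses. The last date at which the truth fails to have majority public probability has infinite mean. Give each state a twin at distance of order $\delta$, in a generic direction. The last date at which the true pair fails to have majority probability then has a tail of order at most $t^{-c/\delta}$.

The closest work on rates is Vives (1993), who shows in a Gaussian model that public information slows its own accumulation. Our square-root law is a finite-state counterpart, and the twin effect exploits the same force. Hann-Caruthers et al. (2018), Rosenberg and Vieille (2019) and Brandl et al. (2026) study speed and efficiency with two states and unbounded signals, where there is only one false state. Goeree et al. (2007) study the collapse of cascades with two states and logit choice. With many states, Arieli and Mueller-Frank (2021), Kartik et al. (2024) and Chen (2026) ask whether learning occurs. We know of no earlier result on the relative rates of false states in the GPR model.

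Several ideas are borrowed. Conditional on the truth being excluded, the public belief is that of a misspecified learner with endogenous data, as in Esponda and Pouzo (2016). Our local stability argument follows Smith and Sørensen (2000) and Frick et al. (2023). Writing log beliefs as a linear term minus a growing quadratic form is familiar from stochastic localization (Eldan, 2013). The dimension count parallels competitive exclusion in ecology (Levin, 1970). The minimum-norm argument adapts Gilbert (1966), and its conclusion resembles the maximum-margin limit of Soudry et al. (2018).

Section 2 sets out the model. Sections 3 and 4 describe total doubt and the motion of beliefs near the truth. Section 5 derives the rates, and Section 6 treats the runner-up. Section 7 introduces twins, and Section 8 concludes. The longer proofs are in the Appendix.

## 2 The model

Agents $t=1,2,\dots$ each choose one of $A$ actions after observing all earlier choices. The state is $k\in\{1,\dots,K\}$, with $K\ge2$. The public belief before agent $t$ moves is $P^t$, and the common prior $P^1$ has full support.

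### 2.1 Signals

Each agent receives a conditionally independent signal, equal to $s\in\{1,\dots,S\}$ with probability $q_{sk}$ in state $k$. Write $q_k$ for column $k$ of the matrix $Q=(q_{sk})$.

**Assumption 1.** *The entries of $Q$ are positive and its columns are distinct.*

### 2.2 Payoffs

Action $a$ pays agent $t$ the amount $\Pi_{ak}+v_a^t$ in state $k$. Write $\Pi_k$ for column $k$ of $\Pi$. The private values $v^t$ are i.i.d., have a density, and are independent of the state and signals. Let $\sigma_a(y)$ be the probability that $a$ maximizes $y_a+v_a^t$, and let $\sigma'$ be the Jacobian of $\sigma$.

**Assumption 2.** *$\Pi$ is admissible: if $\sum_k z_k=0$ and $\Pi z$ is a constant vector, then $z=0$.*

**Assumption 3.** *On a neighborhood of the convex hull of the $\Pi_k$, the map $\sigma$ is $C^2$ and strictly positive, and $z\cdot\sigma'z>0$ for every nonconstant $z$.*

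Assumption 2 is GPR's rank condition. Assumption 3 adds smoothness to their full-support condition and holds for logit and probit tastes. All three assumptions are maintained throughout.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $e_k$ for unit vectors, $\Delta$ for forward differences, and $E_t$ for expectation given the first $t-1$ actions. By compactness,

$$(\Pi z)\cdot\sigma'(\Pi m)\Pi z\ge c|z|^2 \tag{2.1}$$

for every probability vector $m$ and every $z$ whose coordinates sum to zero.

## 3 Public beliefs: total doubt

Let $p^t(s)$ be the private belief after signal $s$. In state $k$, agent $t$'s action has distribution $T_k^t=\sum_s q_{sk}\sigma(\Pi p^t(s))$, whose entries are bounded away from zero. After action $a$, $P_k^{t+1}$ is proportional to $P_k^tT^t_{ka}$. Put

$$d_t=1-\sum_k(P_k^t)^2,\qquad \psi_t=\sum_{k<l}\sqrt{P_k^tP_l^t}.$$

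Then $d_t\asymp\psi_t^2\asymp1-\max_kP_k^t$.

**Lemma 1.** *We have $|T_k^t-T_l^t|\le Cd_t$ and, under the ex ante distribution, $E_t\psi_{t+1}\le(1-cd_t^2)\psi_t$.*

*Proof.* See Appendix.

**Theorem 1.** *Ex ante, $Ed_t\asymp t^{-1/2}$. In state 1, $1-P_1^t=t^{-1/2+o(1)}$ almost surely.*

*Proof.* Since $d_t$ is a concave function of the martingale $P^t$, $Ed_t$ is nonincreasing. Summing Lemma 1 from $t$ to $2t-1$ and applying Jensen's inequality on both sides gives

$$t(Ed_{2t})^{5/2}\le C(Ed_t)^{1/2}.$$

Thus $b_t=\sqrt t\,Ed_t$ satisfies $b_{2t}\le Cb_t^{1/5}$. It is bounded along powers of two, and hence for all $t$.

Now condition on state 1. The odds $L_t=(1-P_1^t)/P_1^t$ form a martingale, so $1-P_1^t$ is a supermartingale. Its mean equals the ex ante mean of $P_1^t(1-P_1^t)/P_1^1$, which is at most $Ct^{-1/2}$. The maximal inequality and Borel–Cantelli along powers of two give $1-P_1^t\le t^{-1/2+o(1)}$.

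For the reverse bounds write $L_{t+1}=L_t(1+\xi)$. Here $E_t\xi=0$, $1+\xi\ge c$, and $|\xi|\le Cd_t\le C\min\{L_t,1\}$. Since $(1+\xi)^{-2}\le1-2\xi+C\xi^2$, the submartingale $L_t^{-2}$ has mean at most $Ct$. Doob's inequality and Borel–Cantelli give $L_t\ge t^{-1/2-o(1)}$. Markov's inequality gives $L_t\ge ct^{-1/2}$ with probability at least one half. Hence $1-P_1^t$ has mean at least $ct^{-1/2}$ in state 1, and so $Ed_t\ge ct^{-1/2}$ ex ante. □

## 4 Beliefs near the truth

In Sections 4–6 all probabilities are conditional on state 1, and the states $k\ge2$ are called *rivals*. Define

$$\ell_k^t=P_k^t/P_1^t,\qquad x_k^t=\log\ell_k^t,\qquad \mu_k^t=\ell_k^t/L_t .$$

Thus $\mu^t$ is the public belief given that state 1 is false.

Let $H$ be the $(S-1)$-dimensional space of functions $f$ of the signal with $\sum_sq_{s1}f(s)=0$. Give it the inner product $\langle f,g\rangle=\sum_sq_{s1}f(s)g(s)$. Each rival has a *signal vector* $h_k\in H$ and a *payoff effect* $u_k$:

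$$h_k(s)=\frac{q_{sk}}{q_{s1}}-1,\qquad u_k(a)=\frac{[\sigma'(\Pi_1)(\Pi_k-\Pi_1)]_a}{\sigma_a(\Pi_1)}.$$

Put $G_{jk}=\langle h_j,h_k\rangle$. Measure payoff effects by $\|u\|^2=\sum_a\sigma_a(\Pi_1)u(a)^2$. By (2.1) the $u_k$ are linearly independent, so the quadratic form

$$B_\mu(f)=\Big\|\sum_j\mu_j\langle h_j,f\rangle u_j\Big\|^2\quad\text{satisfies}\quad B_\mu(f)\asymp\sum_j\mu_j^2\langle h_j,f\rangle^2. \tag{4.1}$$

We write $B_\mu(f,g)$ for its bilinear form. For later examples, note that standard logit tastes, $\Pi_1=0$ and zero-sum columns $\Pi_k$ give $u_k=\Pi_k$.

**Lemma 2.** *There are random vectors $\theta^t\in H$ such that*

$$\ell_k^{t+1}=\ell_k^t(1+\langle h_k,\theta^t\rangle),\qquad E_t\theta^t=0,\qquad|\theta^t|\le CL_t,$$

*and $E_t\langle f,\theta^t\rangle^2=L_t^2B_{\mu^t}(f)+O(L_t^3|f|^2)$.*

*Proof.* After action $a$, set $\theta(s)=\sigma_a(\Pi p(s))/T_{1a}-1$. Then $\theta\in H$, $E_t\theta=0$, and $1+\langle h_k,\theta\rangle=T_{ka}/T_{1a}$. Bayes' rule gives

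$$p(s)=e_1+\sum_j\ell_j(1+h_j(s))(e_j-e_1)+O(L^2).$$

Expanding $\sigma$ yields $\theta=\sum_j\ell_ju_j(a)h_j+O(L^2)$ and $T_{1a}=\sigma_a(\Pi_1)+O(L)$. This proves the estimates for $L\le1$. For $L>1$ they hold because $\theta$ is bounded. □

Call a function $\Phi(x)$ *regular* if its derivatives of orders one to three are continuous and bounded. With subscripts denoting partial derivatives, define

$$\mathcal D\Phi=-\tfrac12\sum_k\Phi_kB_\mu(h_k)+\tfrac12\sum_{k,l}\Phi_{kl}B_\mu(h_k,h_l).$$

Lemma 2 and Taylor's formula give, for regular $\Phi$,

$$|\Delta\Phi(x^t)|\le CL_t,\qquad E_t\Delta\Phi(x^t)=L_t^2\,\mathcal D\Phi(x^t)+O(L_t^3). \tag{4.2}$$

The natural clock is therefore $\tau_t=\sum_{r<t}L_r^2$. Accumulated evidence is summarized by the quadratic form $\Lambda_t=\sum_{r<t}L_r^2B_{\mu^r}$.

**Lemma 3.** *Almost surely, $\tau_t\asymp\log t$ for large $t$. For each regular $\Phi$, almost surely,*

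$$\Phi(x^t)=\sum_{r<t}L_r^2\,\mathcal D\Phi(x^r)+o(\tau_t). \tag{4.3}$$

*In particular, $x_k^t=-\frac12\Lambda_t(h_k)+o(\tau_t)$.*

*Proof.* The martingale part of $\Phi(x^t)$ has predictable variation at most $C\tau_t$. It therefore converges if $\tau_\infty<\infty$ and is $o(\tau_t)$ otherwise (Williams, 1991, Chapter 12). In the first case $x_k^t$ would converge, contrary to Theorem 1. Since $L_t\to0$, (4.3) follows.

Theorem 1 and $\Lambda_t(h_k)\le C\tau_t$ now give $\tau_t\ge c\log t$. For the other bound take $\Phi=\log\sum_k\sqrt{\ell_k}$, and let the weights $w_k$ be proportional to $\sqrt{\ell_k}$ and sum to one. Then

$$\mathcal D\Phi\le-\tfrac18\sum_kw_kB_\mu(h_k)\le-c,$$

by (4.1) applied to the leading rival. Since $\Phi(x^t)=-(\frac14+o(1))\log t$, we obtain $\tau_t\le C\log t$. □

## 5 Convergence rates

Define the exponent of rival $k$ at date $t$ by $P_k^t=t^{-\gamma_k^t}$. By Theorem 1 and Lemma 3, almost surely,

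$$2\gamma_k^t=\frac{\Lambda_t(h_k)}{\log t}+o(1),\qquad\min_k\gamma_k^t\to\tfrac12. \tag{5.1}$$

In particular the exponents are bounded, so no rival dies faster than polynomially.

### 5.1 Exact exponents

Write $h\otimes h$ for the form $f\mapsto\langle h,f\rangle^2$. Under the Hilbert–Schmidt inner product, the product of a quadratic form $M$ with $h\otimes h$ is $M(h)$. Let $M^\circ$ be the point of smallest norm in the convex hull $\mathcal C$ of the forms $h_k\otimes h_k$. It has positive trace, so it is nonzero.

Within $\mathcal C$, the point $M^\circ$ is characterized by the inequalities $M^\circ(h_k)\ge|M^\circ|^2$. Equality holds for each rival that receives positive weight. Put

$$\gamma_k^*=\frac{M^\circ(h_k)}{2|M^\circ|^2}.$$

These numbers depend only on $Q$.

**Definition 1.** *Rival $j$ is dominant if $|G_{jk}|>G_{jj}$ for every other rival $k$.*

By Cauchy–Schwarz, at most one rival is dominant. If $j$ is dominant, then $M^\circ=h_j\otimes h_j$ and

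$$\gamma_k^*=\tfrac12\,(G_{jk}/G_{jj})^2. \tag{5.2}$$

**Theorem 2.** *Suppose that (a) $S=2$, or (b) $K\le3$, or (c) the payoff effects $u_k$ are mutually orthogonal. Then, from every prior, $\gamma_k^t\to\gamma_k^*$ almost surely for every rival $k$.*

*Proof.* In case (a), $H$ is one-dimensional. Hence $\Lambda_t$ is a multiple of $M^\circ$, and (5.1) fixes the multiple. For (b) and (c), see Appendix. □

For example, let a binary signal be high with probability $0.5$ in the true state and $0.8$ in a false one. Alone, the false state has exponent $1/2$. Add a second false state in which the probability is $0.55$, with any admissible payoffs. The exponent of the first rises to $\frac12(0.3/0.05)^2=18$.

### 5.2 Competitive exclusion

Let $N=S(S-1)/2$, the dimension of the space of quadratic forms on $H$.

**Theorem 3.** *For almost every $Q$ there is an $\varepsilon>0$, depending only on $Q$, with the following property. Almost surely, at every sufficiently late date, at most $N$ rivals have $P_k^t>t^{-1/2-\varepsilon}$.*

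*The bound is sharp for every $S$. With $K=A=N+1$, logit tastes and a suitable $\Pi$, there is a nonempty open set of matrices $Q$ for which all $N$ exponents converge to $1/2$ almost surely.*

*Proof.* Fix $N+1$ rivals. Form the square matrix whose row $k$ lists the constant 1 and the $N$ quadratic monomials in the first $S-1$ coordinates of $q_k-q_1$. These $N+1$ functions are linearly independent, so the determinant is a nonzero polynomial in $Q$.

Outside its zero set, $(1,\dots,1)$ does not belong to the linear space of vectors $(M(h_k))_k$, where $M$ ranges over quadratic forms. Choose $\varepsilon$ so that its distance from this space in the maximum norm exceeds $3\varepsilon$, for every choice of $N+1$ rivals. If $N+1$ exponents were below $1/2+\varepsilon$ at arbitrarily late dates, (5.1) would give a contradiction.

For sharpness choose orthogonal payoff effects and a uniform $q_1$. Index the rivals by pairs of signals $s<s'$, with $h_{ss'}=\frac12(\mathbf 1_s-\mathbf 1_{s'})$. The $N$ forms $h_{ss'}\otimes h_{ss'}$ are linearly independent, and permutations of the signals act transitively on them. Hence $M^\circ$ is their barycenter, and it is also the point of smallest norm in their affine hull.

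The barycentric coordinates of the latter point vary continuously with $Q$, so they remain positive nearby. Thus every $\gamma_k^*$ equals $1/2$ for nearby $Q$, and Theorem 2(c) applies. □

## 6 Dynamics of the runner-up

Let $W_j$ be the event that $j$ is a most likely rival at all sufficiently late dates. We first record a stability criterion.

**Lemma 4.** *Let $\Phi$ be regular, with $\mathcal D\Phi\le-c_0<0$ on $\{\Phi\le R\}$. There are $\beta,\eta>0$ such that $\limsup_t\Phi(x^t)/\log t<0$ with probability at least*

$$1-e^{\beta(\Phi(x^1)-R)}-L_1/\eta .$$

*The same $\beta,\eta$ serve for all nearby $(Q,\Pi)$ that satisfy the hypothesis.*

*Proof.* While $\Phi\le R$ and $L\le\eta$, (4.2) gives

$$E_te^{\beta\Delta\Phi}\le1+\beta L_t^2(-c_0+C\eta+C\beta)\le1$$

for small $\beta$ and $\eta$. The constants are locally uniform in $(Q,\Pi)$. Thus $e^{\beta(\Phi-R)}+L/\eta$, stopped on leaving this region, is a nonnegative supermartingale. It exceeds one upon exit, which bounds the probability of exit. On paths that never exit, apply Lemma 3. □

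**Theorem 4.** *Suppose $|G_{jk}|\ne G_{jj}$ for all distinct rivals $j,k$, as holds for almost every $Q$.*

*(a) If $j$ is not dominant, then $\Pr(W_j)=0$ from every prior. In particular, if no rival is dominant, the runner-up almost surely changes infinitely often.*

*(b) If $j$ is dominant, then $\Pr(W_j)>0$ for a nonempty open set of priors. From any prior, almost surely on $W_j$, the exponents converge to (5.2).*

*(c) If $j$ is dominant and one of the conditions of Theorem 2 holds, then $\Pr(W_j)=1$ from every prior.*

*Proof.* The case $K=2$ is immediate, so let $K\ge3$. Fix a rival $k\ne j$ and put $z=x_k-x_j$. When $j$ leads, $z\le0$ and $\mu_j\ge1/K$, so (4.1) gives

$$B_\mu(h_k-h_j)\ge c\,(G_{jk}-G_{jj})^2>0.$$

Take a regular function $\Phi$ of $z$ that equals $e^{\beta z}$ for $z\le0$. Since $\mathcal Dz$ is bounded, for large $\beta$ we have

$$\mathcal D\Phi=\beta e^{\beta z}\Big(\mathcal Dz+\tfrac\beta2B_\mu(h_k-h_j)\Big)\ge e^{\beta z}\ge\mu_k^\beta$$

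whenever $j$ leads. On $W_j$ the sequence $\Phi(x^t)$ is bounded, so (4.3) yields $\sum_{r<t}L_r^2(\mu_k^r)^\beta=o(\tau_t)$.

This holds for every $k\ne j$. Hence $\Lambda_t/\tau_t\to\|u_j\|^2h_j\otimes h_j$ on $W_j$. Since $\gamma_j^t\to1/2$ there, (5.1) gives $\gamma_k^t\to\frac12(G_{jk}/G_{jj})^2$. No limit can be below $1/2$, so $j$ must be dominant. This proves (a) and the second part of (b).

Now let $j$ be dominant, and take

$$\Phi=\beta^{-1}\log\sum_{k\ne j}e^{\beta(x_k-x_j)}\ \ge\ \max_{k\ne j}(x_k-x_j).$$

Up to a term $O(\beta)$, $\mathcal D\Phi$ is a weighted average of the numbers $\frac12(B_\mu(h_j)-B_\mu(h_k))$. At $\mu=e_j$ these equal $\frac12\|u_j\|^2(G_{jj}^2-G_{jk}^2)<0$. Lemma 4 therefore applies for small $\beta$ and very negative $R$. It gives $\Pr(W_j)>0$ whenever $L_1$ and $1-\mu_j^1$ are both small enough.

Finally, (c) follows from Theorem 2, because $\gamma_k^*>1/2$ for $k\ne j$. □

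In GPR's simulated three-state example, $q_1=(0.7,0.2,0.1)$, $q_2=(0.15,0.7,0.15)$ and $q_3=(0.1,0.2,0.7)$. Here $G_{22}\approx1.71$, $G_{33}\approx4.11$ and $G_{23}\approx0.77$, so neither rival is dominant. Long after the truth has been found, states 2 and 3 keep trading places, and both have exponent $1/2$. With public signals, state 2 would finish second almost surely.

The smallest case that Theorem 2 leaves open has three signals and four states. Its conclusion can fail there.

**Theorem 5.** *Let $S=3$ and $K=A=4$, with logit tastes. There is a nonempty open set of triples $(Q,\Pi,P^1)$ for which rival 4 is dominant and both of the following events have positive probability.*

*(i) Rival 4 is eventually the most likely rival, and $\gamma_4^t\to1/2$.*

*(ii) Rival 4 is eventually the least likely rival, $\liminf_t\gamma_4^t>1/2$, and rivals 2 and 3 exchange the lead infinitely often.*

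In the construction, rivals 2 and 3 have similar payoff effects and nearly opposite signal vectors. Rival 4 can displace either one alone. When the two are balanced, however, their opposing components cancel, and the evidence that remains is more damaging to rival 4 than to them. See Appendix for the proof.

## 7 Extension: twin states

A nearby rival keeps society in doubt and so accelerates the rejection of distant rivals. We now exploit this effect in all states at once. Probabilities in this section are ex ante.

Choose a probability vector $\pi$ such that

$$\sum_s(Q\pi-q_k)_s\,\frac{q_{sl}-q_{sk}}{q_{sk}}\ne0\qquad\text{for all }k\ne l. \tag{7.1}$$

The left side is affine in $\pi$ and positive at $e_l$, so (7.1) excludes only finitely many hyperplanes.

**Definition 2.** *In the $\delta$-split economy, each state $k$ is joined by a twin $k'$. The twin has signal distribution $(1-\delta)q_k+\delta Q\pi$ and common values $(1-\delta)\Pi_k+\delta\Pi\pi$. The prior has full support on the $2K$ states.*

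Actions and tastes are unchanged, and agents are correctly specified Bayesians. The enlarged payoff matrix is not admissible, but we need admissibility only for the original one.

Let $\zeta$ be the last date at which the true state has public probability at most $1/2$, with $\zeta=0$ if there is none. In the split economy, define $\zeta$ using the true pair $\{k,k'\}$.

**Theorem 6.** *In the original economy, $\Pr(\zeta\ge t)\asymp t^{-1/2}$, so $E\zeta=\infty$. Under (7.1), there are $c,\delta_0>0$ such that for $0<\delta\le\delta_0$ the split economy satisfies*

$$\Pr(\zeta\ge t)\le C_\delta\,t^{-c/\delta},$$

*where $C_\delta$ may depend on the prior. In particular, $E\zeta<\infty$ for all small $\delta>0$.*

*Proof.* See Appendix.

Twins are hard to tell apart, so doubt about them persists and keeps actions responsive to signals. Those actions are far more informative across pairs than within a pair. The theorem concerns identification of the pair. It makes no claim about welfare, which also depends on the remaining confusion between twins.

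## 8 Conclusion

Under our assumptions total doubt always decays with the same exponent, but the fate of a particular false state depends on its rivals. Generically, only a bounded number of rivals can share the slowest rate, and a permanent runner-up requires a dominant rival. Even a dominant rival can lose through the accidents of history.

Two questions remain open. We do not know whether the exponents always converge outside the cases of Theorem 2 and the events $W_j$. We also do not know whether a dominant rival wins with positive probability from every prior.

## A Appendix

*Proof of Lemma 1.* We prove a version for the split economy. Identify its states with the points $\omega=e_k$ and $\omega=e_k+\delta w_k$, where $w_k=\pi-e_k$. State $\omega$ has signal distribution $Q\omega$ and common values $\Pi\omega$.

Let $m$ and $\Sigma$ be the mean and covariance of $\omega$ under the public belief $P$. Put $d=\operatorname{tr}\Sigma$. Let $\psi$ be the sum of $\sqrt{P(\omega)P(\omega')}$ over unordered couples of states from different pairs. We claim that, for $\delta\le\delta_0$,

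$$|T_\omega-T_{\omega'}|\le C|\omega-\omega'|\,d,\qquad E_t\psi_{t+1}\le(1-cd_t^2)\psi_t, \tag{A.1}$$

with constants independent of $\delta$ and $P$. Lemma 1 is the case in which all twins have probability zero.

Write $Q_s$ for row $s$ of $Q$, and put $\bar q_s=Q_s\cdot m$. The private mean of $\omega$ after signal $s$ is $m(s)=m+\Sigma Q_s/\bar q_s$. Thus

$$T_\omega-T_{\omega'}=\sum_s\big(Q(\omega-\omega')\big)_s\big[\sigma(\Pi m(s))-\sigma(\Pi m)\big], \tag{A.2}$$

which gives the first bound.

Let $\omega_0$ be a most likely state, let $k$ index its pair, and let $\omega_0'$ be the other member of that pair. Let $\rho$ be the probability of the states outside the pair. We may assume $\rho>0$. Since $P(\omega_0)\ge1/(2K)$, for small $\delta$ we have

$$d\asymp\rho+\delta^2P(\omega_0'),\qquad\psi\le C\sqrt\rho. \tag{A.3}$$

In one step, the expectation of $\sqrt{P(\omega)P(\omega')}$ is multiplied by

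$$\sum_a\sqrt{T_{\omega a}T_{\omega'a}}\le1-\tfrac18|T_\omega-T_{\omega'}|^2.$$

It therefore suffices to find an outside state $\omega_1$ with $P(\omega_1)\ge c\rho$ and $|T_{\omega_1}-T_{\omega_0}|\ge cd$.

Suppose first that $d\le d_0$, where $d_0$ is a small constant. Take a most likely outside state $\omega_1$, in pair $l$. Expanding (A.2) gives

$$T_{\omega_1}-T_{\omega_0}=\sigma'(\Pi m)\Pi\Sigma g+O(d^2),\qquad g=\sum_s\frac{(Q(\omega_1-\omega_0))_s}{\bar q_s}\,Q_s .$$

The vector $g$ is bounded, and the coordinates of $\Sigma g$ sum to zero. By (2.1), the first term has norm at least

$$c|\Sigma g|\ge c\operatorname{Var}(g\cdot\omega)\ge c\Big[P(\omega_1)\big(g\cdot(\omega_1-\omega_0)\big)^2+\delta^2P(\omega_0')(g\cdot w_k)^2\Big].$$

Assumption 1 gives $g\cdot(\omega_1-\omega_0)\ge c$. As $\delta$ and $d$ tend to zero, $m\to e_k$ and $g\cdot w_k$ tends to the nonzero sum in (7.1). For small $d_0$ and $\delta_0$, the bracket is therefore at least $cd$, which dominates the $O(d^2)$ error.

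Suppose next that $d>d_0$. After reducing $\delta_0$, (A.3) gives $\rho\ge c$. Bayes' rule and (2.1) imply

$$\begin{aligned}\sum_\omega P(\omega)\,\Pi(\omega-m)\cdot(T_\omega-T_{\omega_0})&=\sum_s\bar q_s\,\Pi(m(s)-m)\cdot\big[\sigma(\Pi m(s))-\sigma(\Pi m)\big]\\&\ge c\sum_s|\Sigma Q_s|^2\ge c\sum_s\operatorname{Var}(Q_s\cdot\omega)^2\ge c\rho^2 .\end{aligned}$$

On the left, $\omega_0$ contributes zero and $\omega_0'$ contributes $O(\delta)$. After a further reduction of $\delta_0$, some outside state has $P(\omega_1)|T_{\omega_1}-T_{\omega_0}|\ge c$. Both factors are bounded above, so both are bounded below, as required. □

*Proof of Theorem 2(b).* Theorem 1 covers $K=2$. For $K=3$, label the rivals so that $G_{22}\le G_{33}$, and put $z=x_3-x_2$. Both $b=\mathcal Dz$ and $v=B_\mu(h_3-h_2)$ are bounded continuous functions of $z$, and

$$b(-\infty)=\tfrac12\|u_2\|^2(G_{22}^2-G_{23}^2),\qquad b(+\infty)=\tfrac12\|u_3\|^2(G_{23}^2-G_{33}^2).$$

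Suppose $|G_{23}|\le G_{22}$. Then $M^\circ$ either gives positive weight to both rivals or is an endpoint with $G_{23}^2=G_{jj}^2$. In both cases $\gamma_2^*=\gamma_3^*=1/2$. Moreover, $b(-\infty)\ge0\ge b(+\infty)$.

Given $\varepsilon>0$, choose $R>|z_1|$ such that $b\le\varepsilon$ on $[R,\infty)$. If $z_t\ge R$, apply (4.3) between $t$ and the beginning of the current stay in $[R,\infty)$. Increments of $z$ are bounded, so $z_t\le O(1)+\varepsilon\tau_t+o(\tau_t)$. The same argument applies to $-z$. Hence $z_t=o(\log t)$, and both exponents tend to $1/2$.

Suppose instead that $|G_{23}|>G_{22}$. Cauchy–Schwarz gives $|G_{23}|<G_{33}$. Thus $b\le-c$ outside some interval $[-R,R]$, and $v\ge c$ everywhere by (4.1). Choose a smooth, compactly supported $\chi\ge0$ that equals one on $[-R,R]$. Define a regular function of $z$ by

$$\Phi'(z)=\exp\Big(-\kappa\int_0^z\chi\Big).$$

The derivative $\Phi'$ is bounded away from zero. For large $\kappa$,

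$$\mathcal D\Phi=\Phi'\cdot\big(b-\tfrac12\kappa\chi v\big)\le-c$$

everywhere. By (4.3), $z_t\to-\infty$. Hence $\Lambda_t/\tau_t\to\|u_2\|^2h_2\otimes h_2$, and (5.1) gives (5.2). □

*Proof of Theorem 2(c).* Orthogonality gives

$$\Delta\Lambda_t=\sum_j\lambda_j^t\,h_j\otimes h_j,\qquad\lambda_j^t=(\ell_j^t)^2\|u_j\|^2.$$

Put $\lambda^t=\sum_j\lambda_j^t$ and $\alpha_t=\sum_{r<t}\lambda^r$, so that $\alpha_t\asymp\tau_t$. Then $\Lambda_t/\alpha_t\in\mathcal C$, and in particular $|\Lambda_t|\ge\alpha_t|M^\circ|$. Lemma 3 gives

$$\Lambda_t(h_j)=\min_i\Lambda_t(h_i)+2\log\big(\max_i\ell_i^t/\ell_j^t\big)+o(\tau_t).$$

Since $y^2\log(1/y)$ is bounded on $(0,1]$, it follows that

$$\langle\Lambda_t,\Delta\Lambda_t\rangle=\sum_j\lambda_j^t\Lambda_t(h_j)\le\lambda^t\big(\min_i\Lambda_t(h_i)+o(\tau_t)\big).$$

The minimum is at most $\langle\Lambda_t,M^\circ\rangle\le|\Lambda_t||M^\circ|$. Therefore

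$$|\Lambda_{t+1}|-|\Lambda_t|\le\frac{2\langle\Lambda_t,\Delta\Lambda_t\rangle+|\Delta\Lambda_t|^2}{2|\Lambda_t|}\le\lambda^t\big(|M^\circ|+o(1)\big).$$

Summing shows that $|\Lambda_t/\alpha_t|\to|M^\circ|$. The point of smallest norm in $\mathcal C$ is unique, so $\Lambda_t/\alpha_t\to M^\circ$. Now use (5.1) and $\min_kM^\circ(h_k)=|M^\circ|^2$. □

*Proof of Theorem 5.* Fix $q_1$ and an orthonormal basis of $H$. For $\varepsilon>0$ small enough that $Q$ is positive, set

$$h_2=\varepsilon(6,1),\qquad h_3=\varepsilon(-6,1),\qquad h_4=\varepsilon(2,2).$$

Then $(G_{44},G_{24},G_{34})=\varepsilon^2(8,14,-10)$, so rival 4 is dominant. Also $G_{22}=G_{33}=37\varepsilon^2$ and $G_{23}=-35\varepsilon^2$, so the hypothesis of Theorem 4 holds.

Begin with reference payoffs for which $u_2=u_3$ and $\|u_2\|=\varepsilon^{-2}$. They are not admissible and will be perturbed below. Put $z=(x_2-x_3)/2$ and $y=\tanh z$. On the face $\mu_4=0$ we have $\mu_2-\mu_3=y$, and

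$$B_\mu(h_2)=(1+36y)^2,\quad B_\mu(h_3)=(1-36y)^2,\quad B_\mu(h_4)=(2+12y)^2,\quad B_\mu\big(\tfrac{h_2-h_3}2\big)=(36y)^2.$$

Consequently, on this face,

$$\mathcal D\big(x_4-\tfrac12(x_2+x_3)\big)=576y^2-24y-\tfrac32\le600|y|-\tfrac32,\qquad\mathcal Dz=-36y.$$

Let $g(z)=\sqrt{z^2+\kappa^2}$, with $\kappa=10^{-5}$. Since $|y|\le|z|$, we have $yg'\ge|y|-\kappa$ and $y^2g''\le\kappa$. Hence

$$\mathcal Dg=-36yg'+648y^2g''\le-36|y|+684\kappa.$$

The regular function

$$\Phi=x_4-\tfrac12(x_2+x_3)+17g(z)\ \ge\ x_4-\min\{x_2,x_3\}$$

therefore has $\mathcal D\Phi\le-1$ when the coefficients $B_\mu$ are evaluated on this face.

The derivatives of $\Phi$ are bounded, and $B_\mu(h_k,h_l)$ is continuous in $(\mu,Q,\Pi)$. Thus $\mathcal D\Phi\le-1/2$ whenever $\mu_4$ is small and $(Q,\Pi)$ is near the reference point. Fix such a pair with $\Pi$ admissible.

Because $\mu_4\le e^\Phi$, Lemma 4 applies. Fix an interior $\mu^1$ with $\Phi(x^1)$ sufficiently negative. For all small $L_1$, with positive probability, $x_4^t-\min\{x_2^t,x_3^t\}\le-c\log t$ eventually. Together with Theorems 1 and 4(a), this gives event (ii).

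For event (i), the proof of Theorem 4(b) shows that it suffices to reach the set $\{\mu_4>1-\eta,\ L<\eta\}$, for a certain $\eta>0$. Lemma 2 gives

$$\Delta\log\mu_4=\langle f,\theta\rangle+O(L^2),\qquad f=h_4-\sum_j\mu_jh_j .$$

On the compact set $\mu_4^1\le\mu_4\le1-\eta$ we have $f\ne0$, because the three signal vectors are not collinear. Also $B_\mu(f)>0$. Otherwise (4.1) would make $f$ orthogonal to every $h_j$ with $\mu_j>0$, and $f$ lies in their span.

For small $L$, the variable $\langle f,\theta\rangle$ thus has mean zero, absolute value at most $CL$, and variance at least $cL^2$. Some action therefore gives $\Delta\log\mu_4\ge cL$.

Follow such actions until $\mu_4>1-\eta$. The sum of $L$ over these steps is at most $|\log\mu_4^1|/c$, and $|\Delta\log L|\le CL$. So $L$ stays within a fixed factor of $L_1$. If $L_1$ is small enough, the estimates remain valid and the target is reached in finitely many steps. This finite history has positive probability.

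Finally, the constants in Lemma 4 are locally uniform, and beliefs after a finite history are continuous in $(Q,\Pi,P^1)$. Both conclusions therefore persist on an open set. □

*Proof of Theorem 6.* Write $\bar P_k^t$ for the public probability of pair $k$, or of state $k$ in the original economy. Conditional on $k$ being true, $1-\bar P_k^t$ is a supermartingale, as in Theorem 1. The maximal inequality, averaged over $k$, gives

$$\Pr(\zeta\ge t)\le2E\sum_k\bar P_k^t(1-\bar P_k^t). \tag{A.4}$$

In the original economy the right side is $2Ed_t$. The left side is at least $E(1-\max_kP_k^t)$, because every state other than a most likely one has probability at most $1/2$. Theorem 1 proves the first assertion.

For the split economy, use the notation of (A.1) and put $\nu_t=\sum_{r<t}d_r^2$. Constants without the subscript $\delta$ are independent of $\delta$ and of the prior. By (A.1), $e^{c\nu_t}\psi_t$ is a supermartingale. We show that $\nu_t$ is unlikely to be small.

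For a given pair, let $y_t=\log(P_{k'}^t/P_k^t)$. By (A.1), $|\Delta y_t|\le C\delta d_t$. In state $k$, the conditional mean of $\Delta y_t$ is minus a Kullback–Leibler divergence, and is $O(\delta^2d_t^2)$. The ex ante distribution of the next action differs from $T_k^t$ by $O(d_t)$. Hence $|E_t\Delta y_t|\le C\delta d_t^2$.

It follows that, for some constant $C_1$, both processes

$$\exp\big(\pm(y_t-y_1)/\delta-C_1\nu_t\big)$$

are supermartingales starting at one. Put $n=1/[4(C_1+1)\delta]$. Outside an event of probability at most $2Kt^{-n}$, every pair satisfies

$$|y_r-y_1|\le\delta\,(C_1\nu_r+n\log t)\qquad\text{for all }r.$$

Suppose that these inequalities hold and that $\nu_t\le n\log t$. Then $|y_r-y_1|\le\frac14\log t$ for all $r\le t$. By (A.3), $d_r\ge c_\delta t^{-1/4}$ for all such $r$. This gives $\nu_t\ge c_\delta^2(t-1)t^{-1/2}$, a contradiction for large $t$.

Thus $\Pr(\nu_t\le n\log t)\le2Kt^{-n}$ for large $t$, and

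$$E\psi_t\le Ct^{-n}+t^{-cn}E\big[e^{c\nu_t}\psi_t\big]\le C_\delta\,t^{-c/\delta}.$$

Since $\sum_k\bar P_k^t(1-\bar P_k^t)\le2\psi_t$, the result follows from (A.4). □
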